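# Stability of Steady Sliding Is Undecidable for Passive Mass-Spring-Damper Structures with One Velocity-Weakening Friction Contact

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a linear mass-spring-damper structure, with positive-definite matrices, which is pulled at constant speed and rubs at a single point according to the Gaussian Stribeck law. We prove that no algorithm can decide whether steady sliding is globally asymptotically stable. This holds for a fixed, sufficiently large number of degrees of freedom, and for every fixed speed which lies in the velocity-weakening range and is a rational multiple of the Stribeck speed. The matrices are given by algebraic numbers in normalized units. The proof combines two results. The first shows that, by tuning the linear structure alone, the squared modal amplitudes on the global attractor can be made to follow any polynomial Kolmogorov system which does not point outward at large amplitude, up to scaling and a small remainder of arbitrarily high order. The second encodes Diophantine equations in such systems. The structures used in the reduction are critical: their linearization has eigenvalues on the imaginary axis.

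## 1. Introduction

Vibrations induced by friction limit the performance of drill-strings, brakes and machine slides [2]. A common cause is the Stribeck effect: over a range of speeds, the friction force decreases when the sliding speed grows. The basic question for such a device is whether steady sliding is reached from every initial condition.

For a single mass, this question has been studied by averaging [3], by perturbation methods [4] and with Lyapunov functions [5]. Barreau, Tarbouriech and Gouaisbaut [1] gave matrix inequalities which enclose the global attractor in one ellipsoid and place a second ellipsoid in the basin of attraction. Global stability follows when the second contains the first. They note that exact tests are scarce, and they propose reducing the conservatism and treating systems of higher order. An exact test in every order seems a reasonable hope, since the structure is linear and passive and the only nonlinearity is an explicit scalar function.

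The known obstructions do not cover this setting. Blondel and Tsitsiklis [6] proved NP-hardness for discrete-time systems with one switching hyperplane. Stability is undecidable for discrete-time saturated systems [7]. It is also undecidable for polynomial vector fields, as recently shown by Korda [8] and by Shevchenko, Liu and Liu [9]. These undecidability results allow many nonlinear terms and impose no passivity constraint.

This paper shows that an exact test does not exist. Fix the friction law and a speed in the weakening range which is a rational multiple of the Stribeck speed. To each Turing machine we assign a passive structure, of fixed order, whose steady sliding is unstable if the machine halts and globally asymptotically stable otherwise (Theorem 4). The main tool is a realization theorem for the amplitude dynamics on the global attractor (Theorem 3). As a by-product, stability is undecidable for systems with algebraic coefficients which are linear except for one quadratic monomial (Corollary 2).

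Realization of normal forms is a classical theme for delay equations [10, 11], where the nonlinearity is the design variable and the conclusion is local. Here the nonlinearity is imposed, the linear part must be passive, and all trajectories must be controlled. We use a Popov-type Lyapunov function in the form of [12], the Manley–Rowe relations [13] and the Bott–Duffin synthesis [14]. Reading stability from a radial growth rate accumulated along a flow of directions is the approach of [8, 9], and [8] also penalizes incorrect initial data. Detecting integers by oscillations goes back to [15]. We give a separate encoding because ours must withstand an unknown remainder.

Section 2 describes the model and the problems. Section 3 builds a reference structure with a small attractor. Section 4 studies the dynamics near the origin and proves the realization theorem. Section 5 contains the main result, Section 6 applies it to the data of [1], and Section 7 concludes.

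**Notation.** The vectors $e_j$ form the canonical basis, $0\in\mathbb N$, and $\partial=d/dt$. For $z\in\mathbb C^n$ we write $r_j=|z_j|^2$ and $\rho=\sum_j r_j$. For $\nu\in\mathbb Z^n$,
$$|\nu|=\sum_j|\nu_j|,\qquad z^{[\nu]}=\prod_{\nu_j>0}z_j^{\nu_j}\prod_{\nu_j<0}\bar z_j^{-\nu_j},\qquad r^{[\nu]}=\prod_j r_j^{|\nu_j|}.$$
A *Kolmogorov field* is a polynomial vector field $P(r)$ such that $r_j$ divides $P_j$ for every $j$. A function *vanishes to order $\ell$* at $x_0$ if it is $O(|x-x_0|^\ell)$. The letters $c,C$ denote positive constants.

## 2. Model description and problem formulation

### 2.1. Physical setup

As in [1], the friction force is $F(v)=F_{nl}(v)+k_vv$, with $k_v\ge0$ and
$$F_{nl}(v)=R_N\big(\mu_C+(\mu_S-\mu_C)e^{-v^2/v_s^2}\big)\operatorname{Sign}(v).$$
Here $R_N,v_s>0$, $\mu_S>\mu_C>0$ and $\operatorname{Sign}(0)=[-1,1]$. The structure is pulled at the speed $v_{ref}>0$. Let $q\in\mathbb R^N$ be the deviation of its generalized coordinates from steady sliding, where $q_1$ belongs to the rubbing point. Then
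$$M\ddot q+D\dot q+Kq\in-e_1\phi(u),\qquad u=\dot q_1,\qquad \phi(u)=F_{nl}(v_{ref}+u)-F_{nl}(v_{ref}).\tag{1}$$
The viscous friction is included in $D$. The structure is *admissible* if its matrices are symmetric and
$$M\succ0,\qquad K\succ0,\qquad D\succ k_ve_1e_1^\top.$$
The system of [1] is the limiting case $N=1$, $D=k_v$.

We choose the units so that $v_s=1$ and $\phi'(0)=-1$, and we write $V=v_{ref}$. For $u>-V$,
$$\phi(u)=\frac{e^{-2Vu-u^2}-1}{2V}=-u+\sum_{l\ge2}\phi_lu^l,\qquad \phi_2=\frac{2V^2-1}{2V}.$$
Let $\kappa=\max_{v>0}(-F_{nl}'(v))\ge1$. The map $\phi$ is bounded and $u\mapsto\phi(u)+\kappa u$ is maximal monotone. Hence forward solutions exist and are unique.

### 2.2. Problem statement

**Assumption 1.** The speed lies in the weakening range, that is, $k_v<1$. It is not the inflection point $V=1/\sqrt2$.

**Assumption 2.** The normalized speed $V$ is rational.

Assumption 2 is used only for algorithmic statements. It makes all the $\phi_l$ rational. Since $k_v$ enters only through admissibility, we may increase it slightly and suppose that it is rational.

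**Problem 1.** Determine which dynamics the global attractor of (1) can carry.

**Problem 2.** Given an admissible structure with real algebraic entries, decide whether the origin of (1) is globally asymptotically stable.

### 2.3. Description by the impedance

The impedance $Z$ of the structure is defined by $1/Z(s)=s\,e_1^\top(Ms^2+Ds+K)^{-1}e_1$. Let $\mathcal Z_J$ be the real vector space of functions
$$Z(s)=ms+\frac ks+\sum_{l=0}^J\frac{\gamma_l}{(1+s)^l}.$$
When $m>0$, we associate with $Z$ the system with state $X=(u,p,y_1,\dots,y_J)$ given by
$$m\dot u\in-p-\sum_{l=0}^J\gamma_ly_l-\phi(u),\qquad \dot p=ku,\qquad \dot y_l=y_{l-1}-y_l,\qquad y_0=u.\tag{2}$$
Its characteristic polynomial is $s(1+s)^JZ(s)/m$ when $\phi$ is removed, and $s(1+s)^J(Z(s)-1)/m$ when $\phi$ is linearized.

We call $Z$ *admissible* if $m,k>0$ and $\inf_{\xi\ne0}\operatorname{Re}Z(i\xi)>k_v$. This condition is open, and it makes the first polynomial Hurwitz.

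A *motion* is a solution which is defined and bounded on $\mathbb R$. For admissible data, the *global attractor* is the union of the motions. We often use the following compactness principle [16]: a uniformly bounded sequence of solutions, for converging coefficients, has a subsequence which converges locally uniformly to a solution.

**Lemma 1.** *Consider (1) or (2) with admissible data, and suppose that zero is the only motion. Then the origin is globally asymptotically stable. Moreover, the motions of perturbed systems tend uniformly to zero as the perturbation of the coefficients tends to zero.*

**Proof.** The linear part is Hurwitz and $\phi$ is bounded. So bounded sets of initial states give uniformly bounded solutions, and motions are bounded locally uniformly in the coefficients.

If the origin is not globally attractive, suitable time shifts of a solution converge to a nonzero motion. If it is not stable, there are solutions starting closer and closer to zero which reach a fixed sphere. The times at which they do so tend to infinity by uniqueness, so shifts again give a nonzero motion. The last assertion follows from the same principle. $\square$

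**Lemma 2.** *For every $J$ there is $N$ such that each admissible $Z\in\mathcal Z_J$ is the impedance of an admissible structure of order $N$. For any admissible structure with impedance $Z$:*

1. *if zero is the only motion of (2), then it is the only motion of (1);*
2. *if the origin of (2) is unstable, then so is the origin of (1).*

**Proof.** Write $Z-k_v=ms+k/s+W(s)$. For small $\epsilon>0$, put $\sigma=(s+\epsilon)/(1+\epsilon s)$ and define $\hat Z$ by
$$s(Z(s)-k_v)=(1+\epsilon s)^2\sigma\hat Z(\sigma).$$
One computes
$$(1-\epsilon^2)^2\sigma\hat Z(\sigma)=m(\sigma-\epsilon)^2+k(1-\epsilon\sigma)^2+(\sigma-\epsilon)(1-\epsilon\sigma)W(s),\qquad \frac1{1+s}=\frac{1-\epsilon\sigma}{(1-\epsilon)(1+\sigma)}.$$
Thus $\hat Z\in\mathcal Z_J$, and $\hat Z\to Z-k_v$ as $\epsilon\to0$. So $\hat Z$ is positive real for small $\epsilon$.

By [14], a rational positive-real function is the admittance of a connected RLC network whose size is bounded in terms of the degree. The nodal equations give matrices $\hat M,\hat D,\hat K\succeq0$, with positive-definite sum, whose impedance in the above sense is $\hat Z$. Set
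$$Ms^2+D's+K=\hat M(s+\epsilon)^2+\hat D(s+\epsilon)(1+\epsilon s)+\hat K(1+\epsilon s)^2.$$
The matrices $M,D',K$ are positive definite and have impedance $Z-k_v$. Take $D=D'+k_ve_1e_1^\top$, and add uncoupled damped oscillators to reach a fixed order.

Systems (1) and (2) have Hurwitz linear parts and the same transfer function $1/Z$ from force to $u$. In both, motions are determined by the pairs $(u,f)$ such that $f\in\phi(u)$ and $u$ is the response of $1/Z$ to $-f$ on $\mathbb R$. This proves item 1.

The linear part of (2) is controllable from the force, because $k\ne0$. So any state $X_0$ is reached from zero in unit time by a force of size $O(\|X_0\|)$. The same force produces a state of (1), of size $O(\|X_0\|)$, with the same future velocity $u$. If (2) is unstable, then $\sup_t|u|$ does not tend to zero along some sequence $X_0\to0$, since otherwise $X$ would remain small. This proves item 2. $\square$

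## 3. Global Attractor Characterization

In this section and the next, Assumption 1 holds and the integers $n\ge1$, $\ell\ge3$ are fixed. Put $\omega_j=(6\ell)^j$ for $1\le j\le n$, so that
$$\nu\cdot\omega\ne0\qquad\text{for }0<|\nu|<6\ell.\tag{3}$$
Let $\Lambda=\{|\nu\cdot\omega|:0<|\nu|<\ell\}$. We say that $Z$ is *flat* at $\lambda$ if $\xi\mapsto\operatorname{Im}Z(i\xi)$ vanishes to order $\ell$ at $\lambda$.

We first build an impedance without static stiffness which satisfies a limiting Popov condition.

**Lemma 3.** *For every $h>0$ there are $J\ge2\ell|\Lambda|$ and $Z_0\in\mathcal Z_J$, with $m>0$ and $k=0$, such that:*

(a) $\inf_\xi\operatorname{Re}Z_0(i\xi)>k_v$;

(b) *$Z_0$ is flat on $\Lambda$, and $\operatorname{Im}Z_0(i\xi)>0$ for all other $\xi>0$;*

(c) *$Z_0(0)=\kappa+1$, $Z_0(i\omega_j)=1$, and $Z_0(i\lambda)=1+1/h$ at the other points of $\Lambda$;*

(d) *$\operatorname{Im}Z_0'(i\omega_j)>0$, and the $\pm i\omega_j$ are the only zeros of $Z_0-1$ in the closed right half-plane.*

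**Proof.** Let $S$ be the principal part at $-1$ of the odd function $s\prod_{\lambda\in\Lambda}\big(\frac{s^2+\lambda^2}{1-s^2}\big)^{2\ell}$. This function equals $s+S(s)-S(-s)$. Put $Z_1=\epsilon(s+2S)+(1+k_v)/2$. For small $\epsilon>0$, $\operatorname{Re}Z_1(i\xi)$ stays in a compact subset of $(k_v,1)$, and
$$\operatorname{Im}Z_1(i\xi)=\epsilon\xi\prod_{\lambda\in\Lambda}\Big(\frac{\lambda^2-\xi^2}{1+\xi^2}\Big)^{2\ell}.$$

For $\vartheta\in C_c^\infty((0,\infty)\setminus\Lambda)$ with $0\le\vartheta\le1$, define
$$f_\vartheta(s)=\frac2\pi\int_0^\infty\frac{s^2\,\vartheta(x)}{x(x^2+s^2)}\,dx.$$
This function is holomorphic in the right half-plane and smooth up to the boundary, including infinity. It satisfies $f_\vartheta(0)=0$ and $\operatorname{Im}f_\vartheta(i\xi)=\vartheta(\xi)$ for $\xi>0$.

The vectors $(f_\vartheta(i\lambda))_{\lambda\in\Lambda}$ form a convex subset of $\mathbb R^\Lambda$. Every nonzero linear form is unbounded above on it. Indeed, the corresponding kernel has a simple pole at some $\lambda$, so it is positive and non-integrable on one side of $\lambda$. The convex set is therefore all of $\mathbb R^\Lambda$.

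Hence we can choose $\vartheta$ so that $Z_1+Y$ satisfies (c), where $Y=(\kappa+1-Z_1(0))e^{f_\vartheta}$. For $\xi\ge0$ we have $\operatorname{Re}Y(i\xi)>0$ and $\operatorname{Im}Y(i\xi)\ge0$, and the imaginary part is zero near $\Lambda$.

The Taylor polynomials of $Y$ in the variable $(1-s)/(1+s)$ converge to $Y$ in $C^\infty$ on the closed unit disc. Correct them by Hermite interpolation. This gives real polynomials $Y_j$ in $1/(1+s)$, converging in the same sense, such that $Y_j-Y$ vanishes to order $2\ell$ on $\{0\}\cup\pm i\Lambda$. For large $j$,
$$|\operatorname{Im}(Y_j-Y)(i\xi)|\le\tfrac12\operatorname{Im}Z_1(i\xi)\qquad(\xi\ge0),$$
and $Z_0=Z_1+Y_j$ satisfies (a)–(c). The integer $J$ can be enlarged freely.

The harmonic function $\operatorname{Im}Z_0$ is nonnegative on the boundary of the first quadrant, and its lower limit at infinity is nonnegative. It is therefore positive inside. Hopf's lemma gives $\operatorname{Im}Z_0'(i\omega_j)>0$, and $Z_0'>0$ on the positive real axis, where consequently $Z_0>1$. With (b) and (c), this proves (d). $\square$

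**Lemma 4.** *For $Z=Z_0$, every motion of (2) is an equilibrium. If its component $p$ is nonzero, then $pu<0$.*

**Proof.** Here $p$ is constant. Equilibria satisfy $-p\in(\kappa+1)u+\phi(u)$. The right-hand side is strictly monotone and vanishes at zero. So for each $p$ there is only one equilibrium, and it has the stated sign.

Put $y=y_J$, $a(s)=(1+s)^JZ_0(s)$ and $b(s)=s(1+s)^J$. Then
$$\dot u=b(\partial)y,\qquad f:=-p-a(\partial)y\in\phi(u).$$
By Lemma 3(b),
$$\operatorname{Re}\big(\overline{b(i\xi)}a(i\xi)\big)=(1+\xi^2)^J\xi\operatorname{Im}Z_0(i\xi)\ge0.$$
This polynomial therefore equals $|g(i\xi)|^2$ for some nonzero real polynomial $g$. The polynomial $\frac12(a(s)b(s')+b(s)a(s'))-g(s)g(s')$ is then divisible by $s+s'$. The quotient defines a quadratic form $\mathcal Q$ in $(y,\dots,y^{(J)})$ such that
$$\dot{\mathcal Q}=a(\partial)y\;b(\partial)y-(g(\partial)y)^2.$$
Consequently the continuous function of the state $\mathcal E=\mathcal Q+pu+\int_0^u\phi$ satisfies
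$$\dot{\mathcal E}=-(g(\partial)y)^2$$
almost everywhere. The jump of $\phi$ is harmless, because $\dot u=0$ almost everywhere on $\{u=-V\}$.

Consider a motion on which $\mathcal E$ is constant. Then $y$, $u$ and $f$ are exponential polynomials. Suppose that $u$ is not constant. On some interval $V+u$ has a fixed sign, and there $e^{-(V+u)^2}$ is an affine function of $f$. This identity extends to all complex $t$. So $e^{-(V+u)^2}$ has exponential type, and $(V+u)^2$ is affine in $t$ by Hadamard's theorem. It is bounded on $\mathbb R$, hence constant, a contradiction. Such a motion is therefore the equilibrium.

For an arbitrary motion, the limits of its shifts towards $\pm\infty$ have constant $\mathcal E$. They are thus the same equilibrium. So $\mathcal E$ has the same limit at both ends, and it is constant along the motion itself. $\square$

We now add a weak spring. By Hermite interpolation, choose a real polynomial $E$ in $1/(1+s)$, of degree at most $J$, such that $1/s+E$ vanishes to order $\ell$ on $\pm i\Lambda$. Put
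$$Z_k=Z_0+k(1/s+E).$$
This impedance is flat on $\Lambda$. It has the same values and first derivatives as $Z_0$ on $\pm i\Lambda$.

**Theorem 1.** *For small $k>0$, $Z_k$ is admissible. The linearization of (2) has the simple eigenvalues $\pm i\omega_j$ and $-k/\kappa+O(k^2)$, and its other eigenvalues stay in a compact subset of the open left half-plane. The global attractor shrinks to the origin as $k\to0$.*

**Proof.** Admissibility and the spectrum follow by perturbation from Lemma 3.

We first bound the motions uniformly in $k$. The polynomial $a=(1+s)^JZ_0$ is Hurwitz by Lemma 3(a). Hence
$$s(1+s)^JZ_k=(s+\sigma_k)a_k(s),\qquad a_k\to a,\qquad \sigma_k\sim k/Z_0(0).$$
The transfer functions from the force to $u$ and to $p$ are
$$\frac{s}{s+\sigma_k}\cdot\frac{(1+s)^J}{a_k(s)}\qquad\text{and}\qquad\frac{k}{s+\sigma_k}\cdot\frac{(1+s)^J}{a_k(s)}.$$
Each factor has a uniformly bounded gain on $L^\infty(\mathbb R)$, which gives the bound.

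Take $k_j\to0$ and corresponding motions $X_j$. By Lemma 4, every limit of time shifts of the $X_j$ is an equilibrium for $Z_0$. Suppose that $\sup|p_j|\ge c$ along a subsequence, and choose $t_j$ with $|p_j(t_j)|\ge\sup|p_j|-k_j^2$. The limiting equilibrium has $pu<0$. So, along a further subsequence, $|p_j(t_j-1)|\ge|p_j(t_j)|+c'k_j$ with $c'>0$. This contradicts the choice of $t_j$.

Thus $\sup|p_j|\to0$. All limits of shifts are then zero, and $\sup\|X_j\|\to0$. $\square$

## 4. Regional Analysis

### 4.1. The amplitude equations

Near the origin, (2) is an analytic differential equation. We use the center manifold and normal form theorems with parameters [17, Chapters 2 and 3], in the following form. Consider a smooth family of vector fields with a common equilibrium, near a given parameter value. It has locally invariant manifolds of any prescribed finite smoothness, jointly in the parameters. They are tangent to the continuation of the critical eigenspace, and they contain every solution that stays in a fixed neighborhood for all $t\in\mathbb R$. On them, polynomial changes of coordinates remove the non-resonant monomials up to any prescribed degree.

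Suppose that the critical eigenvalues are the simple eigenvalues $\pm i\omega_j$, and that $\operatorname{Im}Z'(i\omega_j)>0$. By (3), the reduced system takes the form
$$\dot z_j=\big(\tfrac12g_j(r)+i\Omega_j(r)\big)z_j+O(\|z\|^{2\ell+2}),$$
with real polynomials $g_j,\Omega_j$. Hence
$$\dot r=R(r)+O(\rho^{\ell+1}),\qquad R_j=r_jg_j.\tag{4}$$
Let $c_\nu$ be the coefficient of $z^{[\nu]}$ in the expansion of $u$. We scale $z$ so that
$$c_{e_j}=\alpha_j:=\big(\omega_j\operatorname{Im}Z'(i\omega_j)\big)^{-1/2}.$$
When $k=0$ there is also a zero eigenvalue. The constant $p$ is then a further coordinate on which $u,g,\Omega,R$ depend, and the remainder in $\dot z$ is $O(\|(z,p)\|^{2\ell+2})$.

The next lemma shows that the leading term of $R$ is governed by the imaginary part of $Z$ at the combination frequencies.

**Lemma 5.** *Let $Z(i\omega_j)=1$ for all $j$, and let $2\le d\le\ell$. Suppose that $Z$ is flat at $\nu\cdot\omega$ for $0<|\nu|<d$. Then, for any normal form as above,*
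$$R_j=-\omega_j\sum_{|\nu|=d}\nu_j\operatorname{Im}Z(i\nu\cdot\omega)\,|c_\nu|^2\,r^{[\nu]}+\text{terms of degree}>d.\tag{5}$$
*When $k=0$, degrees are counted in $(r,p)$.*

**Proof.** Give $z_j,\bar z_j$ the weight $1/2$ and, when $k=0$, give $p$ the weight $1$. We compute with Taylor expansions modulo terms of weight at least $\ell+1$.

Decompose $u$ and $f=\phi(u)$ into harmonics $u_\nu,f_\nu$ with respect to the angles $\theta_j=\arg z_j$. The harmonic $u_\nu$ equals $c_\nu z^{[\nu]}$ plus terms of higher weight. On the harmonic $\nu$, differentiation in time acts as
$$\mathcal L=i\nu\cdot\Omega+\mathcal A,\qquad \mathcal A=\tfrac12\sum_jg_j\,(z_j\partial_{z_j}+\bar z_j\partial_{\bar z_j}).$$
The operator $\mathcal L-i\nu\cdot\omega$ raises the weight by at least one. For the harmonics $\nu\ne0$ which occur, (3) allows us to define $Z(\mathcal L)$ by the Taylor series of $Z$ at $i\nu\cdot\omega$. System (2) gives
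$$Z(\mathcal L)u_\nu+f_\nu=0.\tag{6}$$

The function $\phi(u)\,\partial_{\theta_j}u$ is a derivative in $\theta_j$, so its mean over the angles vanishes. Parseval's identity and (6) yield the Manley–Rowe relation
$$\sum_\nu\nu_j\operatorname{Im}\big(\bar u_\nu Z(\mathcal L)u_\nu\big)=0.\tag{7}$$

Suppose that $R$ has no term of degree less than $d'$, where $2\le d'\le d$. This is true for $d'=2$. Then $\mathcal A$ raises the weight by at least $d'-1$. Therefore
$$Z(\mathcal L)=Z(i\nu\cdot\Omega)+Z'(i\nu\cdot\omega)\mathcal A$$
up to operators which raise the weight by at least $d'$. The product $\bar u_\nu\mathcal Au_\nu$ has weight at least $|\nu|+d'-1$. So the second term contributes to (7) in weight $d'$ only for $\nu=\pm e_j$. These two contributions add up to $\alpha_j^2\operatorname{Im}Z'(i\omega_j)R_j=R_j/\omega_j$. Modulo weights greater than $d'$, we obtain
$$R_j/\omega_j=-\sum_\nu\nu_j\operatorname{Im}Z(i\nu\cdot\Omega)|u_\nu|^2.$$
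By flatness, the terms with $|\nu|<d$ have weight at least $\ell+1$. The others have weight at least $|\nu|$. If $d'<d$, the part of degree $d'$ of $R$ thus vanishes. Induction brings us to $d'=d$, which gives (5). $\square$

We now fix the number $h$ of Lemma 3. For $2\le|\nu|\le\ell$, equation (6) shows that $(Z(i\nu\cdot\omega)-1)c_\nu$ is the coefficient of $z^{[\nu]}$ in $-\sum_{l\ge2}\phi_lu^l$. Take $Z=Z_k$ with $k\ge0$. By Lemma 3(c) and induction, this coefficient is $\prod_j\alpha_j^{|\nu_j|}$ times a polynomial in $h$ which depends only on $\phi$ and $\nu$.

This polynomial has degree $|\nu|-2$. Its leading term comes from $l=2$, and its leading coefficient is a positive multiple of $(-\phi_2)^{|\nu|-1}$, which is nonzero by Assumption 1. Choose $h>0$ outside the zeros of these finitely many polynomials. Then
$$c_\nu\ne0\qquad\text{for }1\le|\nu|\le\ell.\tag{8}$$

If $|\nu|=\ell$, then $|\nu\cdot\omega|\notin\Lambda\cup\{0\}$ by (3). Hence $(\nu\cdot\omega)\operatorname{Im}Z_k(i\nu\cdot\omega)>0$ for small $k\ge0$. Lemma 5 with $d=\ell$ gives
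$$R=-Q_k(r)+\text{terms of degree}>\ell,\qquad \sum_j(Q_k)_j(r)\ge c\rho^\ell\quad(r\ge0),\tag{9}$$
where $Q_k$ is homogeneous of degree $\ell$.

### 4.2. Stability of the reference structure

Theorem 1 gives a small attractor and (9) gives a basin of attraction. To place the first inside the second, we need a local estimate which is uniform in $k$.

**Theorem 2.** *For all small $k>0$, zero is the only motion of (2) with $Z=Z_k$.*

**Proof.** Use the center manifold at $k=0$, with coordinates $(z,p)$ and parameter $k$. By Theorem 1, it contains all motions when $k$ is small. At $k=0$, $p$ is a first integral, so the normalizing changes of coordinates can be chosen to leave it unchanged there. We keep the name $p$ for the new coordinate, whose equation then has a factor $k$.

For a given motion, put $\eta=\sup_t(\rho+|p|)$. This number tends to zero with $k$, and
$$\dot r=R(r,p,k)+O(\eta^{\ell+1}),\qquad \dot p=k\big(U(r,p,k)+O(\eta^{\ell+1})\big).\tag{10}$$
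Here $R$ and $U$ are polynomial in $(r,p)$ and smooth in $k$, and the constants do not depend on $k$. Moreover $R=O(\rho)$, $U(0,0,k)=0$ and $\partial_pU(0,0,0)=-1/\kappa$. By (9) at $k=0$,
$$\partial_pR=O(\eta^\ell+k\eta).\tag{11}$$

Let $p=\pi(r,k)$ be the local solution of $U=0$. We claim that
$$R(r,\pi(r,k),k)=-Q_0(r)+O(k\rho^\ell+\rho^{\ell+1}).\tag{12}$$
Fix $k>0$. The equation $\nabla p_k\cdot R(r,p_k,k)=kU(r,p_k,k)$ determines a formal series $p_k(r)$ without constant term. Substituting it for $p$ gives a normal form for $Z_k$ in the variables $z$ alone. By Lemma 5, $R(r,p_k,k)$ has no term of degree less than $\ell$. The same then holds successively for $U(r,p_k,k)$, for $p_k-\pi$, and for $R(r,\pi,k)$. The last function is smooth in $(r,k)$, and at $k=0$ it equals $-Q_0+O(\rho^{\ell+1})$. This proves (12).

Put $\tilde p=p-\pi(r,k)$ and $\tilde\eta=\sup|\tilde p|=O(\eta)$. From (10)–(12),
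$$\dot r=-Q_0(r)+O\big((k+\eta)\eta^\ell+k\eta\tilde\eta\big),\qquad \dot{\tilde p}=-k\beta(t)\tilde p+O(\eta^\ell+k\eta\tilde\eta),$$
with $\beta(t)\ge1/(2\kappa)$. Since $\tilde p$ is bounded on $\mathbb R$, the second equation gives $k\tilde\eta\le C(\eta^\ell+k\eta\tilde\eta)$. Thus $k\tilde\eta=O(\eta^\ell)$, and the first equation yields
$$\dot\rho\le-c\rho^\ell+C(k+\eta)\eta^\ell.$$
Since $\rho$ is bounded in the past, $\sup\rho\le C(k+\eta)^{1/\ell}\eta$. The equation for $p$ in (10) gives in the same way $\sup|p|\le C(\sup\rho+\eta^{\ell+1})$. Hence $\eta\le C(k+\eta)^{1/\ell}\eta$, which forces $\eta=0$ for small $k$. $\square$

### 4.3. Assignment of the amplitude dynamics

The following theorem addresses Problem 1. By Lemma 2, the impedances it provides belong to admissible structures of a fixed order.

**Theorem 3.** *Let Assumption 1 hold. Let $\mathcal F$ be a bounded set of Kolmogorov fields on $\mathbb R^n$, of degree at most $\ell-2$, such that*
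$$\sum_jP_j(r)\le0\qquad\text{for }P\in\mathcal F,\ r\ge0,\ \rho\ge1.\tag{13}$$
*There are $J,C,\epsilon_0$ such that, for all $P\in\mathcal F$ and $0<\epsilon\le\epsilon_0$, some admissible $Z\in\mathcal Z_J$ has the following properties.*

1. *System (2) has a positively invariant embedded ball $\mathcal B\simeq\{z\in\mathbb C^n:\rho\le1\}$, centered at the origin, which contains the global attractor.*
2. *In the time $\tau=\epsilon^{\ell-2}t$, all solutions in $\mathcal B$ satisfy $\|dr/d\tau-P(r)\|\le C\epsilon\rho^\ell$.*

*Under Assumption 2, a nonempty set of such $Z$ is defined by one fixed semialgebraic condition on $(Z,P,\epsilon)$ with rational coefficients.*

**Proof.** Fix $Z^*=Z_k$, with $k>0$ so small that Theorems 1 and 2 and (9) apply. For $Z$ near $Z^*$, let $\lambda_j(Z)$ be the eigenvalue near $i\omega_j$. Compute the normal form by the usual procedure, which removes the non-resonant terms degree by degree. Let $\mathcal J(Z)$ be the part of $R$ of degree less than $\ell$. It is a Kolmogorov field, and $\mathcal J(Z^*)=0$ by (9).

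The procedure solves finitely many nonsingular linear systems, built from the coefficients of $Z$, the $\lambda_j$, $\bar\lambda_j$, $\alpha_j$ and the $\phi_l$. So $\mathcal J$ is analytic. Under Assumption 2, it is semialgebraic over $\mathbb Q$.

*First step: $\mathcal J$ is a submersion at $Z^*$.* For $0<|\nu|<\ell$, choose a real polynomial $\Delta_\nu$ in $1/(1+s)$, of degree at most $J$, with $\Delta_\nu(i\nu\cdot\omega)=i$. We also require it to vanish to order $\ell$ at the points of $\pm i\Lambda$ other than $\pm i\nu\cdot\omega$. We claim that
$$\frac{d}{d\sigma}\Big|_{\sigma=0}\mathcal J(Z^*+\sigma\Delta_\nu)=-2|c_\nu|^2\,r^{[\nu]}\sum_j\omega_j\nu_je_j+\text{terms of degree}>|\nu|.\tag{14}$$
For $|\nu|\ge2$, this is Lemma 5 with $d=|\nu|$, since only $\pm\nu$ contribute to (5).

For $\nu=e_j$, flatness gives $(Z^*)'(i\omega_j)=i/(\omega_j\alpha_j^2)$. Differentiating $Z(\lambda_j)=1$ then gives $d\lambda_j/d\sigma=-\omega_j\alpha_j^2$, while the other $\lambda_{j'}$ do not move. The linear part of $R_j$ is $2\operatorname{Re}(\lambda_j)r_j$, so (14) holds again. The case $\nu=-e_j$ differs by a sign.

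Subtract the identities (14) for two vectors $\nu$ which differ only in the sign of a nonzero entry $\nu_j$. By (8), we obtain a nonzero multiple of $r^{[\nu]}e_j$, modulo higher degrees. These monomials span the Kolmogorov fields of degree less than $\ell$. Descending induction on the degree shows that the differential of $\mathcal J$ is onto.

*Second step: localization.* By (4), (9) and continuity, there is $\rho_1>0$ such that, for $Z$ near $Z^*$ and $\rho\le\rho_1$,
$$\dot r=\mathcal J(Z)(r)+\mathsf e,\qquad \|\mathsf e\|\le C\rho^\ell,\qquad\sum_j\mathsf e_j\le-c\rho^\ell.\tag{15}$$
Choose an open box $\mathcal U\ni Z^*$ with rational corners, on which $Z$ is admissible and (15) holds. By Theorem 2 and Lemma 1, we can take it so small that all motions lie in the part $\rho<\rho_1$ of the center manifold.

By the first step, $\mathcal J(\mathcal U)$ is a neighborhood of zero. The fields $\epsilon^{\ell-1}P(r/\epsilon)$ tend to zero with $\epsilon$, uniformly on $\mathcal F$. So for small $\epsilon<\rho_1$ we can solve
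$$Z\in\mathcal U,\qquad \mathcal J(Z)(r)=\epsilon^{\ell-1}P(r/\epsilon).\tag{16}$$
For any such $Z$, (13) and (15) give $\dot\rho\le-c\epsilon^\ell$ when $\epsilon\le\rho\le\rho_1$. The ball $\rho\le\epsilon$ is therefore positively invariant. It contains every motion, since otherwise $\rho$ would reach $\rho_1$ in the past. Replacing $z$ by $\sqrt\epsilon\,z$ gives items 1 and 2, and (16) is the announced condition. $\square$

## 5. Global Asymptotic Stability Analysis

### 5.1. Encoding of a Diophantine equation

We use the Davis–Putnam–Robinson–Matiyasevich theorem in the following form [18]. There are integers $a,\delta\ge1$ and an algorithm which assigns to every Turing machine a polynomial $\Pi\in\mathbb Z[l_1,\dots,l_a]$ of degree at most $\delta$. This polynomial has a zero in $\mathbb N^a$ if and only if the machine halts. Let $1/\mu$ be one plus the sum of the absolute values of its coefficients.

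Take $n=3a+5$. Write $r=\rho\beta(w)$, where $w\in\mathbb R^{n-1}$ and
$$\beta_j=\frac{2+w_j}{4n}\quad(j<n),\qquad\beta_n=1-\sum_{j<n}\beta_j.$$
For $r\ge0$, $r\neq0$, the direction $w$ ranges over a compact simplex whose interior contains $[-1,1]^{n-1}$. Split $w=(x,\zeta)$, with $x=(x_0,\dots,x_{a+1})$ real and $\zeta=(\zeta_0,\dots,\zeta_a)$ complex. Put $\theta=1-x_0^2$ and
$$\Xi=(0,\,ix_0\zeta_0,\dots,ix_a\zeta_a),\qquad \Theta=(\|x\|^2-1)^2+\sum_{j=0}^a(|\zeta_j|^2-1)^2,$$
$$G=\sum_{j=1}^a\operatorname{Re}\frac{\bar\zeta_j}{1-\theta\zeta_0},\qquad \hat\Pi=\mu x_0^\delta\,\Pi\Big(\frac{x_1}{x_0},\dots,\frac{x_a}{x_0}\Big),$$
$$H=\mu^2x_0^{2\delta}\big(G-a+\tfrac12\big)-\hat\Pi^2,\qquad \chi=|1-\theta\zeta_0|^2\prod_{j=1}^n\beta_j.$$
The field $\Xi$ keeps $x$ fixed and rotates $\zeta_j$ at the frequency $x_j$. The mean of $G$ tests whether the ratios $x_j/x_0$ are natural numbers, and $\hat\Pi$ tests whether they solve the equation. The functions $\chi\Xi$, $\chi H$ and $\Theta$ are polynomials in $w$ of bounded degree. Let the integer $b$ exceed this bound.

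For an integer $C_0\ge1$, let $P$ be the field in $r$ which reads
$$\frac{dw}{d\tau}=\rho^b\chi\,\Xi,\qquad\frac{d\rho}{d\tau}=\rho^b\big(\rho^{12}(\chi H-C_0\rho)-\Theta\big).$$
Since $\beta_j=r_j/\rho$ divides $\chi$, $P$ is a Kolmogorov field of degree at most $b+13$. Its coefficients are rational and bounded independently of $\Pi$. It satisfies (13) when $C_0$ is large.

Put $\ell=b+26$. We study the $C^1$ solutions of
$$r\ge0,\qquad\rho\le1,\qquad\|dr/d\tau-P(r)\|\le\rho^\ell.\tag{17}$$
Where $\rho>0$, introduce the time $s$ by $ds=\rho^bd\tau$. Then
$$w'=\chi\,\Xi+O(\rho^{25}),\qquad\rho'=\rho^{12}(\chi H-C_0\rho)-\Theta+O(\rho^{25}),\tag{18}$$
with constants independent of $\Pi$ and $C_0$.

**Lemma 6.** *The following holds for all large $C_0$, uniformly in $\Pi$. If $\Pi$ has no zero in $\mathbb N^a$, then zero is the only solution of (17) defined on $\mathbb R$.*

**Proof.** No constant in this proof depends on $C_0$ or $\Pi$. Suppose that $\eta=\sup\rho>0$. Since $\rho'\le\rho^{12}(C-C_0\rho)$ and $\rho$ is bounded in the past, we have $\eta\le C/C_0$. So $\eta$ is as small as needed.

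Choose the origin of time so that $\rho(0)\ge\eta-\eta^{25}$, and put $T=\eta^{-6}$. We have $\rho'\le C\eta^{12}-\Theta$. It follows that the time $s$ extends back to $-T$, and that
$$\rho=\eta+O(\eta^6)\ \text{ on }[-T,0],\qquad\int_{-T}^0\Theta\,ds=O(\eta^{12}T).$$
Pick $s_0\in[-T,0]$ with $\Theta(w(s_0))=O(\eta^{12})$. Let $w^*(\sigma)$ be the orbit of $\Xi$ issued from $x^*=x(s_0)$ and $\zeta_j(s_0)/|\zeta_j(s_0)|$. Put $\sigma(s)=\int_{s_0}^s\chi$. This function is nondecreasing, and its range on $[-T,0]$ has length $S=O(T)$.

By (18), $x=x^*+O(\eta^{19})$, and the derivative of $e^{-ix_j^*\sigma}\zeta_j$ is $O(\eta^{19})$. Therefore
$$w(s)=w^*(\sigma(s))+O(\eta^6)\qquad\text{on }[-T,0].$$
We claim that
$$\int_{-T}^0\chi H\,ds\le C\eta^2T.\tag{19}$$

*First case: $|x_0^*|\le\eta$.* The polynomial $\chi G$ is bounded, so $\chi H\le Cx_0^{2\delta}\le C\eta^2$.

*Second case: $|x_0^*|>\eta$.* Along $w^*$ we have $|\theta|\le1-\eta^2$. So $H$ has a Lipschitz constant $O(\eta^{-4})$ within distance $O(\eta^6)$ of $w^*$, and
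$$\int_{-T}^0\chi H\,ds=\int H(w^*(\sigma))\,d\sigma+O(\eta^2T).$$
Along $w^*$, the $j$-th term of $G$ is $\sum_{l\ge0}\theta^l\operatorname{Re}(\bar\zeta_j\zeta_0^l)$. Its frequencies are the numbers $lx_0^*-x_j^*$. At most one of them, with index $l_j$, has modulus less than $\eta^2$, and it contributes at most $S$ to the integral. The others contribute at most $\sum_l2|\theta|^l\eta^{-2}\le2\eta^2T$.

If some $l_j$ does not exist, then $\int G\,d\sigma\le(a-1)S+O(\eta^2T)$, and (19) follows. Otherwise $x_j^*=l_jx_0^*+O(\eta^2)$ for $1\le j\le a$. Since $|\Pi(l_1,\dots,l_a)|\ge1$, we get
$$\hat\Pi(x^*)^2\ge\mu^2(x_0^*)^{2\delta}-O(\eta^2),\qquad\int\big(G-a+\tfrac12\big)\,d\sigma\le\tfrac12S+O(\eta^2T).$$
This gives (19) again.

Integrating (18), and using $C_0\ge1$ and (19), we find
$$-\eta^{25}\le\rho(0)-\rho(-T)\le\eta^{12}T\big(-\eta+O(\eta^2)\big)=-\eta^7+O(\eta^8).$$
This is impossible for small $\eta$. $\square$

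**Lemma 7.** *Suppose that $\Pi$ has a zero in $\mathbb N^a$. Then there are $\rho_0>0$ and initial values arbitrarily close to zero from which every solution of (17) on $[0,\infty)$ reaches $\rho\ge\rho_0$.*

**Proof.** Let $\Pi(l_1,\dots,l_a)=0$. Choose a unit vector $x^*$ with $x_j^*=l_jx_0^*$ for $1\le j\le a$, where $x_0^*>0$ is so small that $\sum_j\theta^{l_j}>a-\frac12$. The circle
$$\mathcal C=\{x=x^*,\ |\zeta_0|=1,\ \zeta_j=\zeta_0^{l_j}\text{ for }1\le j\le a\}$$
is a periodic orbit of $\Xi$. On it, $\chi>0$, $\hat\Pi=0$, and $G$ has mean $\sum_j\theta^{l_j}$. So $H$ has a positive mean $\bar H$. Let $\Psi$ be a smooth function of $\arg\zeta_0$ with $\Xi\cdot\nabla\Psi=H-\bar H$ on $\mathcal C$.

Near $\mathcal C$, use the transverse coordinates
$$\xi=\big(x-x^*,\,(|\zeta_j|^2-1)_{0\le j\le a}\big),\qquad\psi=\big(\arg(\zeta_j\bar\zeta_0^{\,l_j})\big)_{1\le j\le a}.$$
Then $\xi'=O(\rho^{25})$, $\psi'=O(\|\xi\|+\rho^{25})$ and $\Theta=O(\|\xi\|^2)$.

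Put $\tilde\rho=\rho-\rho^{12}\Psi$. For small $\rho$, consider the region
$$\|\xi\|\le\tilde\rho^{13},\qquad\|\psi\|\le\tilde\rho,\qquad0<\tilde\rho\le2\rho_0.$$
If $\rho_0$ is small, (18) gives in this region
$$\tilde\rho'=\chi\bar H\tilde\rho^{12}+O(\tilde\rho^{13})\ge c\tilde\rho^{12}.$$
The bound $\tilde\rho^{13}$ thus grows at a rate at least $c\tilde\rho^{24}$, whereas $\xi'=O(\tilde\rho^{25})$. The bound $\tilde\rho$ grows at a rate at least $c\tilde\rho^{12}$, whereas $\psi'=O(\tilde\rho^{13})$. A solution starting with $w\in\mathcal C$ and small $\rho>0$ therefore stays in the region until $\tilde\rho=2\rho_0$. This happens in finite time, and then $\rho\ge\rho_0$. $\square$

### 5.2. Main result

**Theorem 4.** *Fix a friction law and a speed satisfying Assumptions 1 and 2. There are an integer $N$ and an algorithm which assigns to every Turing machine an admissible structure of order $N$, with real algebraic entries, such that:*

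1. *if the machine does not halt, the origin of (1) is globally asymptotically stable;*
2. *if the machine halts, the origin of (1) is not Lyapunov stable.*

*In particular, Problem 2 is undecidable in order $N$. So are local asymptotic stability and Lyapunov stability.*

**Proof.** Fix $C_0$ such that (13) and Lemma 6 hold. Apply Theorem 3 to the set of all fields $P$ of Section 5.1, and fix a rational $\epsilon\in(0,\epsilon_0]$ with $C\epsilon\le1$. Let $N$ be given by Lemma 2. These finitely many rational data, and the condition (16), do not depend on the machine. They can be written into the algorithm.

Given a machine, compute $\Pi$ and $P$. Consider the tuples $(Z,M,D,K)$ such that $Z$ satisfies (16) and $(M,D,K)$ is an admissible structure of order $N$ with impedance $Z$. They form a semialgebraic set defined over $\mathbb Q$. It is nonempty by Theorem 3 and Lemma 2. Real quantifier elimination [19] computes a point of it with algebraic coordinates.

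The solutions in $\mathcal B$ satisfy (17). If the machine does not halt, Lemma 6 shows that zero is the only motion of (2), and Lemmas 2 and 1 give item 1. If it halts, the origin of (2) is unstable by Lemma 7, and Lemma 2 gives item 2. $\square$

**Corollary 1.** *In the setting of Theorem 4, consider an algorithm which accepts only globally asymptotically stable structures, and which may otherwise run forever. It fails to accept some globally asymptotically stable admissible structure of order $N$ with algebraic entries.*

**Proof.** Otherwise the non-halting machines would be recursively enumerable. $\square$

Thus no hierarchy of mechanically checkable certificates removes all the conservatism, whether it uses matrix inequalities, multipliers or sums of squares.

**Corollary 2.** *In some fixed dimension, Lyapunov stability and local asymptotic stability of the origin are undecidable for the systems $\dot X=AX+X_1^2e_1$, where $A$ has real algebraic entries.*

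**Proof.** Take $\phi(u)=-u+u^2$ in (2), and use the values $\kappa=1$, $k_v=0$ in Lemma 3. A scaling of $X$ puts the system in the stated form. The description of the spectrum in Theorem 1 and the results of Section 4.1 use only $\phi'(0)=-1$ and $\phi_2\ne0$. The proof of Theorem 3 therefore still gives the positively invariant ball $\mathcal B$ and item 2, without the assertion on the global attractor.

The fields $P$ have no linear part, so $\mathcal B$ is a local center manifold, and all transverse eigenvalues are stable. Lemma 7 gives instability when the machine halts. Otherwise, by Lemma 6 and compactness, the origin is asymptotically stable within $\mathcal B$. It is then locally asymptotically stable by the reduction principle [20]. An algebraic $Z$ is computed as in Theorem 4. $\square$

## 6. Illustrative Example

Take the friction law of [1], in SI units: $R_N=9.81$, $\mu_C=0.2997$, $\mu_S=0.5994$, $v_s=0.8$ and $k_v=1$. The weakening range is the interval $(v_{ref1},v_{ref2})\approx(0.11,1.25)$ computed there. For admissible structures, three situations can be singled out.

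1. For $v_{ref}\ge3$, one has $u\,(F(v_{ref}+u)-F(v_{ref}))\ge0$ for all $u$. Indeed, the local maximum of $F-R_N\mu_C$ on the positive axis is about $2.995$. The classical energy argument shows that every structure is globally asymptotically stable.
2. For every positive speed outside $(v_{ref1},v_{ref2})$, the linearized damping matrix is positive definite. Every structure is locally exponentially stable.
3. For every rational speed inside $(v_{ref1},v_{ref2})$, Theorem 4 applies. This includes the speed $v_{ref}=1$ simulated in [1], for which $V=5/4$ and the normalized viscosity is about $0.52$.

Among positive rational speeds, the interval on which the single mass of [1] is linearly unstable is thus exactly the set on which local stability of higher-order structures is undecidable.

## 7. Conclusion

A passive linear structure with one velocity-weakening Stribeck contact, away from the inflection speed, can reproduce any polynomial Kolmogorov dynamics satisfying (13) in its squared modal amplitudes, up to scaling and a small remainder. When the speed is a rational multiple of the Stribeck speed, it follows that global stability of steady sliding has neither a decision procedure nor a complete system of checkable certificates.

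The order $N$ has not been estimated and is certainly very large, so exact tests may exist in low order. The structures of Theorem 4 have eigenvalues on the imaginary axis after linearization. The theorem therefore leaves open whether global stability is decidable when the origin is known to be locally exponentially stable. Another question is whether the algebraic entries can be replaced by rational ones.
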